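# Proxy PL Inequalities with Near-Optimal Slack: An Approximation Scheme for Agnostically Learning Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy convexity and proxy Polyak–Łojasiewicz (PL) inequalities certify that descent methods reach approximately optimal predictors. In the agnostic examples that motivated them, the comparator is a single neuron and the certified error is of order $\sqrt{\mathsf{OPT}}$. We ask how small this slack can be made in polynomial time. For Gaussian inputs and arbitrary labels, we obtain error $(1+\alpha)\mathsf{OPT}+\varepsilon$ in time polynomial in the dimension and $1/\varepsilon$, for every fixed $\alpha>0$. The comparator may be any Boolean function of a fixed number of halfspaces or, under the squared loss, any ReLU network with a fixed number of units, of any depth and with arbitrary weights and biases. For a single neuron with an arbitrary monotone activation, we obtain error $O(\mathsf{OPT})+\varepsilon$ for isotropic inputs satisfying the Hanson–Wright inequality. In particular, halfspaces over the uniform hypercube are agnostically learnable within a constant factor in polynomial time. Both results rest on one fact: reweighting the inputs by a factor of at most $1/\varepsilon$ spoils only $O(\log(1/\varepsilon))$ directions, and these can be found efficiently.

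## 1 Introduction

When labels are arbitrary, matching the error $\mathsf{OPT}$ of the best neural network in a class is believed to be intractable, even for one neuron and Gaussian inputs. One therefore looks for approximate optimality. Frei and Gu [FG21] organized such guarantees around proxy inequalities, in which a small gradient forces a proxy objective below a slack level $\xi$. They name $\xi=C\cdot\mathsf{OPT}$ and $\xi=C\sqrt{\mathsf{OPT}}$ as natural targets. Their two agnostic examples, a halfspace and a single ReLU, attain the second. This paper attains the first, and for Gaussian inputs it takes $C$ arbitrarily close to one against whole networks.

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$. Let $\ell$ be the smoothed hinge loss, defined by $\ell(1)=0$ and $-\ell'(z)=\min\{1,(1-z)_+\}$. For a predictor $N:\mathbb R^d\to\mathbb R$, the objective and its proxy are
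$$f(N)=\int\ell(yN(x))\,d\mathcal D,\qquad g(N)=\mathcal D\big(y\ne \operatorname{sgn}N(x)\big).$$
The rate at which $f$ decreases in the direction of a function $h$ is
$$\Gamma_N(h)=\int-\ell'(yN(x))\,y\,h(x)\,d\mathcal D .$$
We grow a network by the updates $N_{t+1}=N_t+\lambda h_t$, so we need an algorithmic form of the proxy PL inequality.

**Definition 1.1 (Efficient proxy PL inequality).** The objective $f$ satisfies an *efficient $(g,\xi)$-proxy PL inequality* if there are a constant $c>0$ and a polynomial-time algorithm with the following property. Given samples from $\mathcal D$, an accuracy $\varepsilon$, and a predictor $N$ with $g(N)\ge\xi+\varepsilon$, it returns with high probability a function $h:\mathbb R^d\to[-1,1]$ such that
$$\Gamma_N(h)\ge c\,(g(N)-\xi).$$

Finding $h$ is a learning problem under the distribution reweighted by $-\ell'(yN(x))$. The only property of this reweighting that we use is the following.

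**Definition 1.2 (Dense reweighting).** For $K\ge1$, a probability measure $\nu$ is *$K$-dense* in $P$ if $\nu\le e^KP$.

In our application $e^K$ is of order $1/\varepsilon$. Exhaustive search in $O(K)$ dimensions is therefore affordable, while search in $K^2$ dimensions is not.

The paper proves three results.

1. For Gaussian inputs, $f$ satisfies an efficient proxy PL inequality with $\xi=(1+\alpha)\mathsf{OPT}$, where $\mathsf{OPT}$ is the error of the best function of $k$ halfspaces. This gives a polynomial-time approximation scheme for every fixed $k$.
2. The same guarantee holds under the squared loss for ReLU networks of any fixed size.
3. For Hanson–Wright inputs, including the hypercube, halfspaces and monotone neurons can be learned with error $O(\mathsf{OPT})+\varepsilon$. This result also tolerates contaminated inputs.

The learners are improper, meaning that they output a larger threshold network. Their descent directions come from convex programming and search, and no claim is made about plain gradient descent on the weights. The exponents of the running times are large constants.

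**Notation.** We write $\bar x=(1,x)$, $\gamma$ for the standard Gaussian measure, $\Pi_V$ for orthogonal projection onto $V$, and $[z]_T$ for $z$ clipped to $[-T,T]$. We set $\operatorname{sgn}0=-1$. Halfspaces are affine and $\pm1$-valued, and $\mathcal F_k$ is the class of Boolean functions of $k$ halfspaces. In the classification theorems $\mathcal D$ may have mass less than one, in which case a draw returns nothing with the remaining probability. Running times refer to real arithmetic, with linear programming, semidefinite programming and eigendecomposition as polynomial-time primitives. Theorems and corollaries hold with probability $1-q$ at an extra cost polynomial in $\log(1/q)$.

## 2 The Guarantees in Comparison to Other Agnostic Learning Results

For one halfspace, Awasthi, Balcan and Long [ABL17] obtain $O(\mathsf{OPT})$ under isotropic log-concave inputs, and Daniely [Dan15] gives an approximation scheme on the sphere. Both concern halfspaces through the origin. Diakonikolas, Kane and Stewart [DKS18] obtain a constant factor for affine halfspaces under Gaussian inputs. For regression, [DGKKS20] gives an approximation scheme for one unbiased ReLU. Under Gaussian inputs, constant factors are known for a biased ReLU [GV25] and for monotone single-index models [WZDD25].

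For several neurons the polynomial-time guarantees are weaker. For intersections of a fixed number of halfspaces, [DKS18] obtains a fractional power of $\mathsf{OPT}$. Diakonikolas, Iakovidis, Kane and Zarifis [DIKZ25] obtain $k\,\tilde O(\mathsf{OPT})$ for intersections of $k$ halfspaces and $O(\mathsf{OPT})$ for multiclass linear classifiers, in time exponential in a power of $1/\varepsilon$. We know of no earlier constant-factor guarantee for general networks of fixed size in time polynomial in both $d$ and $1/\varepsilon$.

On the hypercube a linear form can vanish with constant probability, so the anti-concentration used by the works above is unavailable. Polynomial regression reaches $\mathsf{OPT}+\varepsilon$ in time $d^{\mathrm{poly}(1/\varepsilon)}$ [KKMS08]. The best fully polynomial guarantee that we know of is $\mathsf{OPT}^{c}+\varepsilon$ for a constant $c<1$, due to Chandrasekaran, Klivans, Stavropoulos and Vasilyan [CKSV25].

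Some slack appears to be necessary. Statistical query algorithms need complexity $d^{\Omega(1/\alpha^2)}$ to learn a Gaussian halfspace to error $\mathsf{OPT}+\alpha$ [DKPZ21]. For such algorithms the exponent of an approximation scheme must grow as $\alpha\to0$.

## 3 Gaussian Inputs Admit an Approximation Scheme

### 3.1 Main Result

All proofs are in Section 5.

**Theorem 3.1.** Fix $k\ge1$ and $\alpha\in(0,1]$. Suppose the $x$-marginal of $\mathcal D$ is at most $\gamma$, and let $\mathsf{OPT}=\inf_{F\in\mathcal F_k}\mathcal D(y\ne F(x))$. Then $f$ satisfies an efficient $(g,(1+\alpha)\mathsf{OPT})$-proxy PL inequality. Consequently, with $(d/\varepsilon)^{C(k,\alpha)}$ samples and time one can find $N$ with
$$g(N)\le(1+\alpha)\mathsf{OPT}+\varepsilon .$$

The theorem follows from an additive guarantee that survives dense reweighting.

**Proposition 3.2.** Fix $k$ and $\alpha\in(0,1]$. Let $\mu$ be a probability distribution of pairs $(x,y)$ whose $x$-marginal is $K$-dense in $\gamma$. In time $(e^Kd)^{C}$, where $C=C(k,\alpha)$, one can find with probability at least $2/3$ a function $h\in\mathcal F_C$ with
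$$\mathbb E_\mu[yh]\ge\sup_{F\in\mathcal F_k}\mathbb E_\mu[yF]-\alpha .$$

### 3.2 ReLU Networks of Any Depth

Let $\mathcal N_s$ be the class of feedforward networks with $s$ ReLU, leaky ReLU or threshold units and an affine output. The depth, weights and biases are unrestricted.

**Corollary 3.3.** Fix $s$ and $\alpha\in(0,1]$. Let $x\sim\gamma$, and let $y\in[0,1]$ have an arbitrary joint law with $x$. In time $(d/\varepsilon)^{C(s,\alpha)}$ one can find $\hat N$ with
$$\mathbb E(\hat N(x)-y)^2\le(1+\alpha)\inf_{N\in\mathcal N_s}\mathbb E(N(x)-y)^2+\varepsilon .$$
The same holds for the class of all $\sigma(\langle w,x\rangle)$ with $w\in\mathbb R^d$ and $\sigma$ any monotone function.

Other bounded label ranges are covered by rescaling.

## 4 Hanson–Wright Inputs Admit Constant-Factor Guarantees

### 4.1 Main Result

**Assumption 4.1.** The input distribution $P$ has parameters $\beta,B\ge1$ such that:

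(a) $\mathbb E\bar x\bar x^\top=I$, and every symmetric $A$ with $\|A\|_{\rm op}\le1/\beta$ satisfies
$$\mathbb E\exp(\bar x^\top A\bar x-\operatorname{tr}A)\le\exp(\beta^2\|A\|_F^2).\tag{1}$$

(b) For every halfspace $H$ there is a unit vector $w$ with $P\big(H(x)\langle w,\bar x\rangle<2^{-B}\big)\le\varepsilon$.

Part (b) only bounds bit complexity, since the running time will be polynomial in $B$.

**Theorem 4.2.** Let $P$ satisfy Assumption 4.1. Suppose the $x$-marginal of $\mathcal D$ is at most a probability measure $P'$ with $d_{\rm TV}(P,P')\le\eta$, and let $\mathsf{OPT}$ be the infimum of $\mathcal D(y\ne H(x))$ over halfspaces $H$. Then $f$ satisfies an efficient proxy PL inequality with $\xi=O_\beta(\mathsf{OPT}+\eta+\varepsilon)$. Consequently, in time $\mathrm{poly}(d,B)\,\varepsilon^{-C}$ one can find $N$ with
$$g(N)\le C(\mathsf{OPT}+\eta+\varepsilon),\qquad C=C(\beta).$$
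The predictor $N$ is a threshold network with one hidden layer.

Here the descent directions come from the following result.

**Proposition 4.3.** Let $P$ satisfy Assumption 4.1(a). There are $\eta_0,c_0>0$, depending only on $\beta$, with the following property. Let $\mu=(1-\eta')\mu_0+\eta'\mu_1$ with $\eta'\le\eta_0/2$ and $\mu_1$ arbitrary. Suppose the $x$-marginal of $\mu_0$ is $K$-dense in $P$, and that $y\langle w^*,\bar x\rangle\ge2^{-B}\|w^*\|>0$ almost surely under $\mu_0$. Then in time $\mathrm{poly}(d,B)\,e^{O_\beta(K)}$ one can find, with probability at least $2/3$, a halfspace $h$ with $\mathbb E_\mu[yh]\ge c_0$.

### 4.2 Halfspaces on the Hypercube

The Hanson–Wright inequality states that
$$P\big(|x^\top Ax-\mathbb Ex^\top Ax|\ge t\big)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|_{\rm op}\}\big).$$
It holds for centered vectors with independent sub-Gaussian coordinates [RV13] and for centered vectors with the convex concentration property [Ada15]. For isotropic $x$, integrating the tail gives (1) with $x$ in place of $\bar x$. Passing to $\bar x$ adds a centered sub-Gaussian linear term, which Cauchy–Schwarz absorbs into $\beta$.

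On $\{\pm1\}^d$, every halfspace has a representation with integer weights of size $2^{O(d\log d)}$ [MTT61]. Thus Assumption 4.1 holds with an absolute constant $\beta$ and with $B=O(d\log d)$.

**Corollary 4.4.** Suppose $\mathcal D$ is within total variation distance $\eta$ of the uniform distribution on $\{\pm1\}^d$ labeled by a halfspace. In time $\mathrm{poly}(d,1/\varepsilon)$ one can find a classifier with error $O(\eta)+\varepsilon$.

### 4.3 Single Neurons with Arbitrary Monotone Activations

**Corollary 4.5.** Let $x\sim P$ satisfy Assumption 4.1 and let $y\in[0,1]$. In time $\mathrm{poly}(d,B)\,\varepsilon^{-C(\beta)}$ one can find $\hat N$ with
$$\mathbb E(\hat N(x)-y)^2\le C(\beta)\Big(\inf_{w,\ \sigma\text{ monotone}}\mathbb E\big(\sigma(\langle w,x\rangle)-y\big)^2+\varepsilon\Big).$$

This includes ReLUs with any bias. The constant does not depend on the activation or on $\|w\|$.

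## 5 Proof of the Main Results

### 5.1 From the Propositions to the Theorems

We first show that an efficient proxy PL inequality gives a learner. Start at $N_0=0$ and take steps of size $c\varepsilon$. Since $\ell'$ is $1$-Lipschitz, each step decreases $f$ by at least $c^2\varepsilon^2/2$ as long as $g(N_t)\ge\xi+\varepsilon$. We have $f\ge0$ and $f(0)\le1/2$, so one of the first $O(\varepsilon^{-2})$ iterates has $g<\xi+\varepsilon$. A validation sample selects such an iterate up to an additional $\varepsilon$. Any call that exceeds its time bound is stopped and returns $h=0$.

Now fix $N$ with $g(N)\ge\xi+\varepsilon$, write $\Gamma=\Gamma_N$, and put
$$\pi=-\ell'(yN(x))\in[0,1],\qquad G=\int\pi\,d\mathcal D,\qquad \mu=\pi\mathcal D/G.$$
Since $\pi=1$ wherever $\operatorname{sgn}N$ errs, $G\ge g(N)\ge\varepsilon$. Hence $\mu$ can be sampled by rejection. The success probabilities of both propositions can be amplified by repetition and validation.

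**Proof of Theorem 3.1.** The $x$-marginal of $\mu$ is at most $\gamma/\varepsilon$. Let $a=\alpha/2$. Proposition 3.2 gives $h$ with $\Gamma(h)\ge\Gamma(F)-aG$ for every $F\in\mathcal F_k$. We also have
$$\Gamma(F)\ge G-2g(F),\qquad \Gamma(F)-\Gamma(\operatorname{sgn}N)\ge2\big(g(N)-g(F)\big).$$
The second inequality, an observation of Kalai and Kanade [KK09], holds because $y(F-\operatorname{sgn}N)$ is positive only where $\pi=1$. Combining the three inequalities,
$$(1+2a)\Gamma(h)-\Gamma(\operatorname{sgn}N)\ge2\big[g(N)-(1+2a)g(F)\big]+a(1-2a)G.$$
The last term is nonnegative. Taking the infimum of $g(F)$ shows that the direction $((1+\alpha)h-\operatorname{sgn}N)/3$ satisfies Definition 1.1 with $c=2/3$. ∎

**Proof of Theorem 4.2.** Take a halfspace $H$ with error at most $\mathsf{OPT}+\varepsilon$, and take $w$ from Assumption 4.1(b). Multiply $\mathcal D$ by $\min\{1,dP/dP'\}$ and restrict it to $\{y\langle w,\bar x\rangle\ge2^{-B}\}$. The result has $x$-marginal at most $P$, and the discarded mass is at most $\mathsf{OPT}+\eta+2\varepsilon$.

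Set $\xi=2(\mathsf{OPT}+\eta+2\varepsilon)/\eta_0$. Since $G\ge\xi+\varepsilon$, the measure $\mu$ satisfies the hypotheses of Proposition 4.3 with $e^K=O(1/\varepsilon)$. The resulting halfspace has $\Gamma(h)\ge c_0G\ge c_0(g(N)-\xi)$. ∎

**Proof of Corollaries 3.3 and 4.5.** For $t\in[0,1)$, define $\mathcal D_t$ by keeping $(x,y)$ with probability $|y-t|$ and labeling it $\operatorname{sgn}(y-t)$. Let $e_t(h)$ be the error of a classifier $h$ under $\mathcal D_t$.

Clipping a comparator $N$ to $[0,1]$ can only improve it, and
$$\mathbb E(N-y)^2=2\int_0^1e_t\big(\operatorname{sgn}(N-t)\big)\,dt .$$
Conversely, given classifiers $h_t$, let $\hat N(x)$ be the measure of $\{t:h_t(x)=1\}$. For each $(x,y)$, the thresholds on one side of $y$ at which $h_t(x)$ errs have measure at least $|\hat N(x)-y|$. Therefore
$$\mathbb E(\hat N-y)^2\le2\int_0^1e_t(h_t)\,dt .$$
For fixed $h$, the error $e_t(h)$ is $1$-Lipschitz in $t$. It thus suffices to apply Theorem 3.1 or 4.2 to $\mathcal D_t$ on an $\varepsilon$-grid of thresholds.

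It remains to identify the functions $\operatorname{sgn}(N-t)$. For a monotone neuron they are halfspaces. For $N\in\mathcal N_s$, each of the $2^s$ activation patterns makes all preactivations and the output affine. The signs of these affine functions determine which pattern occurs and whether $N>t$. Hence $\operatorname{sgn}(N-t)\in\mathcal F_k$ with $k=(s+1)2^s$. ∎

### 5.2 Two Tools

The first tool searches a low-dimensional subspace under an arbitrary distribution.

**Lemma 5.1 (Lists).** Fix $T\ge1$ and $\tau\in(0,1)$. Let $\mu$ be any distribution, and let $\mathcal C$ be a polyhedron, given by linear inequalities, in a subspace of dimension $r$. By solving $e^{O(r+1)}\log(2/q)$ linear programs one obtains a list $\mathcal L(\mathcal C)\subset\mathcal C$ with the following property. With probability $1-q$, every $b^*\in\mathcal C$ has some $b\in\mathcal L(\mathcal C)$ with
$$\mu\Big(\big|[\langle b,\bar x\rangle]_T-[\langle b^*,\bar x\rangle]_T\big|>\tau\Big)\le\tau.\tag{2}$$

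*Proof.* As $b$ and $b^*$ vary, the events in (2) are Boolean combinations of boundedly many halfspaces in $r$ dimensions, so they have VC dimension $O(r+1)$. By the $\varepsilon$-net theorem [HW87], a sample of $O(r+1)$ points meets every such event of mass above $\tau$, with probability at least $1/2$.

Cover $\mathbb R$ by $O(T/\tau)$ closed intervals on each of which $[\cdot]_T$ varies by at most $\tau$. For each assignment of intervals to sample points, find some $b\in\mathcal C$ realizing it, if one exists. A vector $b$ realizing the same assignment as $b^*$ satisfies (2). Repeat $O(\log(2/q))$ times and merge the lists. ∎

The second tool is a potential. For a matrix $U$ with columns $u_1,\dots,u_J$, put
$$\Delta(U)=\det(I+U^\top U).$$
This is the Gram determinant of the vectors $(u_j,e_j)$. Appending a column multiplies it by the squared distance from the new vector $(u,e_{J+1})$ to the span of the old ones. Three facts follow.

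- Appending $u$ multiplies $\Delta$ by at least $1+\operatorname{dist}(u,\operatorname{span}U)^2$.
- This factor can only increase if some old columns are deleted first.
- $\Delta(U)\le\prod_j(1+\|u_j\|^2)$.

Both algorithms collect *thin* forms, meaning forms that are small on a prescribed part of $\mu$. They keep only $O(K)$ of these, and they exchange them so that $\Delta$ doubles in every round.

### 5.3 Proof of Proposition 3.2

The main step locates the non-Gaussian directions of a dense reweighting.

**Lemma 5.2.** Fix $k$, $\Lambda\ge1$ and $\delta>0$. There are $c_1,C>0$ with the following property. Let $\nu$ be $K$-dense in $\gamma$, with $\mathbb E_\nu xx^\top\preceq\Lambda I$. In time $(e^Kd/q)^C$ one can compute a subspace $W$ of dimension at most $CK$ such that, with probability $1-q$, the following holds. For any $m\le k$ unit vectors $v_l$ with $\|\Pi_Wv_l\|\le c_1$, the probabilities that $(\langle v_l,x\rangle)_{l\le m}$ lies in any given product of intervals differ by at most $2^{-k}\delta$ under $\nu$ and under $\gamma$.

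*Proof.* We show that for any fixed $\Omega\ge1$ and $\lambda\in(0,1)$ one can find $W$ and a constant $c>0$ such that
$$\big|\mathbb E_\nu e^{\mathrm i\langle u,x\rangle}-e^{-\|u\|^2/2}\big|\le5\lambda\quad\text{whenever }\|u\|\le\Omega,\ \|\Pi_Wu\|\le c.\tag{3}$$
This suffices, with $c_1=c/\Omega$, once $\Omega$ is large and $\lambda$ is small in terms of $k$ and $\delta$. Indeed, otherwise there would be counterexamples with $\Omega\to\infty$, $\lambda\to0$, and convergent Gram matrices of the $v_l$. Apply (3) to $u=\sum_l\omega_lv_l$ with $\|\omega\|_1\le\Omega$. By Lévy's continuity theorem, both laws converge to one Gaussian law with unit variances. Its distribution function is continuous, so probabilities of products of intervals converge uniformly, a contradiction.

Choose $j\ge1$ with $2\Omega^{2j}/(2^jj!)\le\lambda$, and draw $x_1,\dots,x_n$ from $\nu$. We look for linear functionals $\tilde{\mathbb E}_i$ on polynomials of degree at most $2j$ in a variable $\zeta\in\mathbb R^d$, subject to the following constraints.

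- $\tilde{\mathbb E}_i1=1$, and $\tilde{\mathbb E}_i$ is nonnegative on squares.
- On every monomial, $\frac1n\sum_i\tilde{\mathbb E}_i$ is within $\lambda e^{-\Omega}d^{-j}$ of $\mathbb E_\gamma$.
- The matrix $R=\frac1n\sum_i\tilde{\mathbb E}_i(x_i-\zeta)(x_i-\zeta)^\top$ has trace at most $3K$.

This is a semidefinite program of size $nd^{O(j)}$. Talagrand's inequality [Tal96] states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. It gives a coupling of $x\sim\nu$ with $\zeta\sim\gamma$ such that $\mathbb E\|x-\zeta\|^2\le2K$. Couple each $x_i$ independently in this way, and let $\tilde{\mathbb E}_i$ be evaluation at $\zeta_i$. For $n=(e^Kd/q)^{O(1)}$, Chebyshev's inequality shows that this choice is feasible with probability $1-q/2$.

For such $n$ we may also assume that the empirical second moment is at most $(\Lambda+1)I$, and that the empirical characteristic function is within $\lambda$ of the true one on $\|u\|\le\Omega$. The expected uniform error of the latter is $O(\Omega\sqrt{\Lambda d/n})$, by symmetrization and contraction.

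Take any feasible solution. Then $0\preceq R\preceq(2\Lambda+6)I$, because $2a^2+2z^2-(a-z)^2$ is a square. Let $W$ be spanned by the eigenvectors of $R$ with eigenvalue above $\lambda^2/(4\Omega^2)$. Its dimension is $O(K)$. For a small constant $c$, every $u$ in (3) satisfies $u^\top Ru\le\lambda^2$.

Fix a phase $\varphi$. Let $Q(z)$ be the Taylor polynomial of $\cos(z+\varphi)$ of degree $2j-1$, plus $z^{2j}/(2j)!$. For all real $a$ and $z$,
$$\cos(a+\varphi)\le Q(z)+\lambda+(a-z)^2/\lambda .$$
For fixed $a$, the difference of the two sides is a nonnegative polynomial in one variable, hence a sum of squares. Substitute $a=\langle u,x_i\rangle$ and $z=\langle u,\zeta\rangle$, apply $\tilde{\mathbb E}_i$, and average. The coefficients of $Q(\langle u,\zeta\rangle)$ have absolute sum at most $e^\Omega d^j$, so
$$\frac1n\sum_i\cos(\langle u,x_i\rangle+\varphi)\le\mathbb E_\gamma Q(\langle u,\zeta\rangle)+3\lambda\le\mathbb E_\gamma\cos(\langle u,\zeta\rangle+\varphi)+4\lambda .$$
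Since $\varphi$ is arbitrary, (3) follows. ∎

For the rest of this subsection, $\mu$ is as in Proposition 3.2. Fix $\delta\le\alpha/(16k)$ with $1/\delta$ an integer. Call $u\in\mathbb R^{d+1}$ *thin* if $\mu(|\langle u,\bar x\rangle|\le1)\ge\delta/4$. In this subsection, $\Delta$ is computed after deleting the constant coordinate of each column. The remaining part of a thin form has norm at most $4e^K/\delta$, by Gaussian anti-concentration.

**Lemma 5.3.** Let $s=\lceil K\rceil$, $J=8s/\delta$ and $L=(36/\delta)^2$. Among any $J$ thin columns there is one whose deletion divides $\Delta$ by at most $L$.

*Proof.* Let $X$ count the columns with $|\langle u_j,\bar x\rangle|\le1$. By Jensen's inequality,
$$\mathbb E_\mu\binom Xs\ge\frac{\mathbb E_\mu(X-s)_+^s}{s!}\ge\frac{(\delta J/8)^s}{s!}.$$
So for some set $S$ of $s$ columns, all $s$ inequalities hold simultaneously with probability at least $(\delta/8)^s$. This probability is at most
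$$e^{K+s/2}\,\mathbb E_\gamma\exp\Big(-\tfrac12\sum_{j\in S}\langle u_j,\bar x\rangle^2\Big)\le e^{3s/2}\Delta(U_S)^{-1/2}.$$
Hence $\Delta(U_S)\le L^s$. If every deletion from $U$ divided $\Delta$ by more than $L$, then building $U_S$ one column at a time would give $\Delta(U_S)>L^s$. ∎

**Preparation.** Estimate $\mathbb E_\mu xx^\top$ to operator norm error $1$. Let $S_0$ be spanned by the eigenvectors of the estimate with eigenvalue above $3$, and let $r=\dim S_0$. Then
$$e^{r/2}\le\exp\big(\mathbb E_\mu\|\Pi_{S_0}x\|^2/4\big)\le e^K2^{r/2},$$
so $r\le7K$. Let $V_0\subset\mathbb R^{d+1}$ be spanned by $S_0$ and the constant coordinate. It satisfies
$$\mathbb E_\mu\langle v,\bar x\rangle^2\le4\|v\|^2\qquad(v\perp V_0).\tag{4}$$

Set
$$T=1/\delta,\qquad \tau=\delta/4,\qquad p=\tfrac\delta2(2T/\tau+1)^{-k},\qquad r_0=\sqrt{2L},\qquad \rho=\frac{\sqrt\delta}{40r_0}.$$
We use Lemma 5.2 with $\Lambda=4/p$ and density parameter $K+\log(1/p)$, and let $c_1$ be its constant. All of these constants depend only on $k$ and $\alpha$.

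**The algorithm.** Maintain a matrix $U$ of fewer than $J$ thin columns, initially empty. Each round builds a tree of subspaces with root $V_*=V_0+\operatorname{span}U$ and constant depth
$$k\big\lceil2c_1^{-2}\log(1/(\rho\delta))\big\rceil+1.$$
At each node $V$ it does the following.

1. For every tuple $(b_1,\dots,b_k)\in\mathcal L(V)^k$, let $z_l(x)$ be $[\langle b_l,\bar x\rangle]_T$ rounded to $\tau\mathbb Z$. Add all $\pm1$-valued functions of $z=(z_1,\dots,z_k)$ to a pool of hypotheses.
2. For every such tuple and every value of $(z,y)$, apply Lemma 5.2 inside $V^\perp$ to the conditional law of $\Pi_{V^\perp}\bar x$. Create the child $V+W$. Skip calls that are infeasible or exceed their time bound.
3. For every $e$ in a $1/2$-net of the unit sphere of $V\cap V_*^\perp$, compute $\mathcal L(\{u\in V:\langle e,u\rangle\ge r_0\})$. Accept a member $u$ if an estimate of $\mu(|\langle u,\bar x\rangle|\le1)$, accurate to $\delta/8$, is at least $3\delta/8$.

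If some $u$ is accepted, append it to $U$. If there are now $J$ columns, delete one using Lemma 5.3. Then begin a new round. If no $u$ is accepted in a round, output the best hypothesis in the pool, estimating correlations to accuracy $\delta$.

**Running time.** An accepted $u$ is thin and has distance at least $r_0$ from $V_*$. Every round except the last therefore at least doubles $\Delta$. Since $\Delta\le(1+16e^{2K}/\delta^2)^J$, there are $O(K^2)$ rounds. Every node has dimension $O(K)$ and $e^{O(K)}$ children, so the total time is $(e^Kd)^{O(1)}$.

The estimates in step 3 and in the final selection hold uniformly, by VC bounds. The argument below uses only $O(1)$ calls to Lemmas 5.1 and 5.2 per round. We run all calls on fresh samples, with $q$ a small multiple of $K^{-2}$, and assume that the calls we use succeed.

**Correctness.** Take $F\in\mathcal F_k$ with correlation within $\delta$ of the supremum. It is a function of the signs of at most $k$ nonconstant affine forms $\langle w_l,\bar x\rangle$. The $x$-marginal of $\mu$ has a density, so we can scale these forms to satisfy
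$$\mu(|\langle w_l,\bar x\rangle|\le1)=\delta.\tag{5}$$

Consider the last round, and let $s_l=\operatorname{dist}(w_l,V_*)$. At a node $V$, write $v_l=\Pi_{V^\perp}w_l$ and call $l$ *active* if $\|v_l\|>\delta$. We follow one branch of the tree using two claims.

*Claim 1. At a node $V$, either some child multiplies an active $\|v_l\|$ by at most $\sqrt{1-c_1^2}$, or the pool contains $h$ with $\mathbb E_\mu[yh]\ge\mathbb E_\mu[yF]-13k\delta$.*

Let $w_l'=w_l/\|v_l\|$ for active $l$, and $w_l'=w_l$ otherwise. Write $w_l'=b_l^*+v_l'$ with $b_l^*\in V$ and $v_l'\perp V$. Choose $b_l\in\mathcal L(V)$ satisfying (2). Outside a set of mass $k\tau$, every $z_l$ is within $2\tau$ of $[\langle b_l^*,\bar x\rangle]_T$.

Call a value of $(z,y)$ *heavy* if it has mass at least $p$. The other values have total mass at most $\delta$. By (4), Lemma 5.2 applies to each heavy value. If one of the resulting subspaces has $\|\Pi_Wv_l'\|>c_1$ for an active $l$, the first alternative holds. Suppose not. Then, conditionally on each heavy value, the active forms $\langle v_l',\bar x\rangle$ are jointly close to Gaussian in the sense of that lemma.

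Replace $\operatorname{sgn}\langle w_l,\bar x\rangle$ by $\operatorname{sgn}z_l$ for inactive $l$, and by $\operatorname{sgn}(z_l+\langle v_l',\bar x\rangle)$ for active $l$. Apart from the set of mass $k\tau$, a sign can change only in the following cases.

- For inactive $l$, we have $|\langle w_l,\bar x\rangle|\le1$ or $|\langle v_l,\bar x\rangle|>1/2$. By (4) and (5), this has mass at most $2\delta$.
- For active $l$, we have $|\langle v_l',\bar x\rangle|\ge T$ or $|z_l+\langle v_l',\bar x\rangle|\le2\tau$. The first event has mass at most $\delta$ by (4). The second has conditional probability at most $2\delta$ given any heavy value.

So $F$ agrees with the resulting function $\Phi\big(z,(\langle v_l',\bar x\rangle)_{l\text{ active}}\big)$ outside a set of mass $5k\delta$.

For fixed $z$, the function $\Phi$ is constant on at most $2^k$ products of intervals. Let $\bar\Phi(z)\in[-1,1]$ be its mean when the second argument has its Gaussian law. On heavy values, $\mathbb E_\mu[\Phi\mid z,y]$ is within $\delta$ of $\bar\Phi(z)$. Hence
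$$\mathbb E_\mu[yF]\le\mathbb E_\mu[y\bar\Phi(z)]+13k\delta .$$
Some $\pm1$-valued function of $z$ has correlation at least that of $\bar\Phi$. This proves Claim 1.

*Claim 2. If $s_l\ge1/\rho$ and $\|v_l\|\le\rho s_l$ at a node $V$, then step 3 accepts a column there.*

Write $w_l/s_l=b+v$ with $b\in V$, $v\perp V$ and $\|v\|\le\rho$. By (4) and (5), we have $|\langle b,\bar x\rangle|\le5\rho/\sqrt\delta$ on a set of mass at least $3\delta/4$. On that set, $u^*=\sqrt\delta\,b/(10\rho)$ satisfies $|\langle u^*,\bar x\rangle|\le1/2$.

Also $\operatorname{dist}(b,V_*)\ge1/2$, so $\operatorname{dist}(u^*,V_*)\ge2r_0$. Thus $\langle e,u^*\rangle\ge r_0$ for some $e$ in the net. By (2), the corresponding list contains $u$ with $\mu(|\langle u,\bar x\rangle|\le1)\ge\delta/2$. This $u$ is accepted, which proves Claim 2.

Now descend from the root while the first alternative of Claim 1 holds. No $\|v_l\|$ increases along a branch. An index with $s_l<1/\rho$ becomes inactive after at most $\lceil2c_1^{-2}\log(1/(\rho\delta))\rceil$ reductions. An index with $s_l\ge1/\rho$ cannot be reduced that often, by Claim 2, because no column is accepted in the last round. The second alternative therefore occurs within the depth of the tree. The output has correlation within $13k\delta+3\delta\le\alpha$ of the supremum. ∎

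### 5.4 Proof of Proposition 4.3

In this subsection we write $x$ for $\bar x$ and $d$ for its dimension. Constants depend only on $\beta$. Marginals need no longer be close to Gaussian. We instead show that their squares are uniformly integrable outside $O(K)$ directions.

**Lemma 5.4.** Let $\nu$ be $K$-dense in $P$. One can couple $x\sim\nu$ with symmetric matrices $R\succeq0$ and $Z$ such that
$$xx^\top\preceq R+Z+4\beta I,\qquad \mathbb E\operatorname{tr}R\le C_1K,\qquad \mathbb E\langle Z,Q\rangle^2\le32\beta^2\|Q\|_F^2$$
for all symmetric $Q$. Moreover $\|Z\|_F\le2\|x\|^2+4\beta\sqrt d$.

*Proof.* We remove pieces from $\nu$ one at a time. Suppose the remainder has mass $m$. Its normalization $\nu'$ is $K'$-dense in $P$, where $K'=K+\log(1/m)$. Let $A$ maximize
$$\Psi(A)=\log\mathbb E_{\nu'}e^{x^\top Ax-\operatorname{tr}A}-2\beta^2\|A\|_F^2\qquad\text{over symmetric }A\text{ with }\|A\|_{\rm op}\le\tfrac1{4\beta}.$$
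By (1), $0\le\Psi(A)\le K'-\beta^2\|A\|_F^2$. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue $\pm1/(4\beta)$. Its rank is at most $16K'$.

Let $\omega\propto e^{x^\top Ax}$ satisfy $\mathbb E_{\nu'}\omega=1$. Put $\zeta=x-\Pi x$ and $M=\mathbb E_{\nu'}[\omega\zeta\zeta^\top]$. Small perturbations of $A$ supported on the range of $I-\Pi$ are feasible with either sign. The first- and second-order optimality conditions therefore give
$$M=(I-\Pi)(I+4\beta^2A)(I-\Pi)\preceq2\beta I,\qquad \mathbb E_{\nu'}\big[\omega\langle\zeta\zeta^\top-M,Q\rangle^2\big]\le4\beta^2\|Q\|_F^2 .$$

Applying (1) to $2A$ and using $\Psi(A)\ge0$ gives $\mathbb E_{\nu'}\omega^2\le e^{5K'}$. Hence $\omega'=\omega\mathbf 1\{\omega\le2e^{5K'}\}$ has mean at least $1/2$. Remove the piece whose density with respect to the remainder is $\omega'/(2e^{5K'})$. Its normalization is at most $2\omega\nu'$ and at most $4e^{6K'}P$. Jensen's inequality and (1), applied to $\Pi/\beta$, show that $\|\Pi x\|^2$ has mean $O(K')$ on this piece.

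On this piece set $R=2\Pi xx^\top\Pi$ and $Z=2(\zeta\zeta^\top-M)$. All the stated bounds hold there, with $K'$ in place of $K$.

Each step removes at least a fraction $e^{-5K'}/4$ of the remainder, so countably many pieces exhaust $\nu$. The mass-weighted average of $K'$ over the pieces is at most $K+\int_0^1\log(1/m)\,dm=K+1$. Mixing the pieces proves the lemma. ∎

**Lemma 5.5.** There are a constant $\delta>0$ and an integer $J=O(K)$ with the following property. Let $\nu$ be $K$-dense in $P$, and let $U$ have $J$ columns, each with $\nu(|\langle u_j,x\rangle|>1)\le4\delta$. Then at most $J/2$ singular values of $U$ are $4$ or larger. In particular, deleting a suitable column divides $\Delta(U)$ by at most $34$.

*Proof.* For a subspace $V$ of dimension $r$, applying (1) to $-\Pi_V/(4\beta^2)$ gives
$$P(\|\Pi_Vx\|^2\le r/2)\le e^{-r/(16\beta^2)}.$$
Take $\delta\le1/32$ and $J$ divisible by $4$, and suppose the conclusion fails. With $\nu$-probability at least $1/2$, the set $S=\{j:|\langle u_j,x\rangle|>1\}$ has size at most $8\delta J$.

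For each such $S$, the remaining matrix $U_{S^c}$ has at least $J/4$ singular values that are $4$ or larger. Let $V_S$ be spanned by its top $J/4$ left singular vectors. Then $16\|\Pi_{V_S}x\|^2\le\|U_{S^c}^\top x\|^2\le J$. A union bound over $S$, with $H_2$ the binary entropy in nats, gives
$$\tfrac12\le\exp\big(K+H_2(8\delta)J-J/(64\beta^2)\big).$$
This is false when $H_2(8\delta)\le1/(128\beta^2)$ and $J\ge128\beta^2(K+1)$.

Finally, $\operatorname{tr}(I+U^\top U)^{-1}\ge J/34$. By Cramer's rule, deleting column $j$ multiplies $\Delta$ by the $j$th diagonal entry of this inverse. ∎

Take $\delta$ and $J$ from Lemma 5.5, and set $\kappa=\sqrt\delta/100$ and $\Lambda=52\beta$. Further constants are chosen below, in the order $\theta,T_1,p,T,\tau,\eta_0$. The constants $T_1<T$ are large, and the others are small.

**Preparation.** Draw $n=Ce^Kd^4$ examples from $\mu$. Solve the following semidefinite program in $\pi_i\in[0,1]$, $R_i\succeq0$ and symmetric $Z_i$:
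$$\pi_ix_ix_i^\top\preceq R_i+Z_i+4\beta I,\qquad \frac1n\sum_i\pi_i\ge1-\eta_0,$$
$$\frac1n\sum_i\operatorname{tr}R_i\le20C_1K,\qquad \frac1n\sum_i\langle Z_i,Q\rangle^2\le64\beta^2\|Q\|_F^2\quad\text{for all symmetric }Q.$$
To see that it is feasible, set all variables to zero on examples from $\mu_1$. On the other examples set $\pi_i=1$ and use Lemma 5.4. Markov's inequality gives the trace constraint. Chebyshev's inequality gives the two other averaged constraints, since $\mathbb E\|Z\|_F^4=O(e^Kd^4)$.

With probability at least $0.9$, the program is feasible, at most $\eta_0n$ examples come from $\mu_1$, and the sample estimates all slab probabilities and halfspace errors to within $\eta_0$. Assume this event.

Let $\hat\mu$ be uniform on the examples with $\pi_i\ge1/2$. These make up at least a fraction $1-2\eta_0$ of the sample, and the examples from $\mu_1$ have $\hat\mu$-mass at most $2\eta_0$. Now call $u$ *thin* if $\hat\mu(|\langle u,x\rangle|>1)\le\delta$. For $\eta_0\le\delta/3$, thin forms satisfy the hypothesis of Lemma 5.5 under $\mu_0$.

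A unit eigenvector $v$ of $\mathbb E_{\hat\mu}xx^\top$ with eigenvalue below $\delta/16$ makes $4v$ thin. By Lemma 5.5, there are fewer than $J$ such eigenvectors. Let $V_0$ be spanned by them and by the eigenvectors of $\frac1n\sum_iR_i$ with eigenvalue above $\theta$. Then $\dim V_0=O(K)$. For every unit $v\perp V_0$ and every set $S$, the constraints and Cauchy–Schwarz give
$$\mathbb E_{\hat\mu}\big[\langle v,x\rangle^2\mathbf 1_S\big]\le4\theta+48\beta\sqrt{\hat\mu(S)},\qquad \frac\delta{16}\le\mathbb E_{\hat\mu}\langle v,x\rangle^2\le\Lambda.\tag{6}$$

**The algorithm.** Maintain fewer than $J$ thin columns $U$, initially none. In each round let $V=V_0+\operatorname{span}U$, and compute $\mathcal L=\mathcal L(\{b\in V:\|b\|_\infty\le2^B\})$ under $\hat\mu$.

1. Try the vectors in $\mathcal L$ and the unit vector along $\Pi_{V^\perp}\mathbb E_{\hat\mu}[yx]$, each with its best threshold. Return any resulting halfspace whose correlation under $\hat\mu$ is at least $p^2/(8T)$.
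2. Otherwise, for each $b\in\mathcal L$, let $\hat v$ minimize $\mathbb E_{\hat\mu}\big([\langle b,x\rangle]_{T_1}+\langle v,x\rangle\big)^2$ over $v\perp V$. Find $b$ for which $1/2\le\|\hat v\|\le2$ and $u=25(b+\hat v)$ is thin. Append $u$. If there are now $J$ columns, delete one using Lemma 5.5.

Step 2 multiplies $\Delta$ by at least $(25/2)^2/34>2$, and every column has norm $O(\sqrt d\,2^B)$. So there are $O(K(B+\log d))$ rounds, and we may assume that all lists satisfy (2). For small $\eta_0$, a returned halfspace has correlation at least $c_0=p^2/(16T)$ under $\mu$. It remains to show that one of the two steps succeeds in every round.

**Correctness.** Write $w^*=b^*+v^*$ with $b^*\in V$ and $v^*\perp V$. Scale $w^*$ so that $\max\{\|v^*\|,2^{-B}\|w^*\|\}=1$. Then $\|b^*\|_\infty\le2^B$, so some $b\in\mathcal L$ satisfies (2). Put $a=\langle v^*,x\rangle$. All expectations below are under $\hat\mu$.

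*Case 1: $\hat\mu(|\langle w^*,x\rangle|>p)\le p$.* The margin condition forces $2^{-B}\|w^*\|<1$, so $\|v^*\|=1$.

Let $S_1$ be the set where $|\langle w^*,x\rangle|>p$ or the event in (2) occurs, and let $S_2=\{|a|>T_1-1\}$. With $\tau\le p$, their masses are at most $2p$ and $\Lambda/(T_1-1)^2$. Outside both sets, $|\langle b,x\rangle|\le T_1$ and $|\langle b,x\rangle+a|\le2p$. The quantity $|[\langle b,x\rangle]_{T_1}+a|$ is at most $2T_1$ on $S_1\setminus S_2$ and at most $3|a|$ on $S_2$. By (6),
$$\mathbb E\big([\langle b,x\rangle]_{T_1}+a\big)^2\le4p^2+8pT_1^2+9\Big(4\theta+\frac{48\beta\sqrt\Lambda}{T_1-1}\Big).$$
Choose $\theta$, then $T_1$, then $p$, so that this is at most $\kappa^2$ and $\hat\mu(S_1\cup S_2)\le\delta/2$.

The minimizer $\hat v$ in step 2 then has squared residual at most $\kappa^2$ as well. So $\mathbb E\langle\hat v-v^*,x\rangle^2\le4\kappa^2$, and (6) gives $\|\hat v-v^*\|\le8\kappa/\sqrt\delta<1/2$. By Markov's inequality, the residual exceeds $1/50$ in absolute value on mass at most $\delta/4$. Hence $|\langle u,x\rangle|\le1/2$ outside a set of mass $\delta$, and step 2 succeeds.

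*Case 2: $\hat\mu(|\langle w^*,x\rangle|>p)>p$.* Let $\phi=[\langle b^*,x\rangle]_T+a$. On examples from $\mu_0$,
$$y\phi\ge\min\{|\langle w^*,x\rangle|,\ T-|a|\}\ge p\,\mathbf 1\{|\langle w^*,x\rangle|>p\}-(|a|-T+1)_+ .$$
On the other examples, $y\phi\ge-T-|a|$. Therefore
$$\mathbb E[y\phi]\ge p^2-\frac\Lambda{T-1}-2\eta_0(T+1)-\sqrt{2\eta_0\Lambda}.$$
Choose $T$ with $\Lambda/(T-1)\le p^2/8$, then $\tau$ with $\tau(1+2T)\le p^2/8$, then $\eta_0$ so that the right side is at least $p^2/2$.

One of the two terms of $\phi$ now has correlation at least $p^2/4$ with $y$. If it is the first, then (2) gives $\mathbb E\big[y[\langle b,x\rangle]_T\big]\ge p^2/8$. If it is the second, then the unit vector $v$ in step 1 has $\mathbb E[y\langle v,x\rangle]\ge p^2/4$, and clipping at $T$ loses at most $\Lambda/T\le p^2/8$. Since
$$[z]_T=\tfrac12\int_{-T}^T\operatorname{sgn}(z-t)\,dt,$$
in either case some threshold has correlation at least $p^2/(8T)$, and step 1 succeeds. ∎

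On the hypercube this algorithm also has polynomial bit complexity. The semidefinite program and the eigenspaces are used only through (6), which tolerates approximation. Case 1 establishes thinness with a factor of two to spare, so each new column can be rounded to polynomially many bits.

## 6 Additional Related Work

The outer descent is a boosting procedure. Reweightings of bounded density were used for noise tolerance by Servedio [Ser03] and by Klivans, Long and Servedio [KLS09]. The use of $-\operatorname{sgn}N$ as a descent direction is from [KK09].

Growing a subspace by conditioning on labels and on the directions already found appears in the filtered PCA of Chen, Klivans and Meka [CKM21] and in [DIKZ25]. Claim 1 follows that pattern. What makes the running time polynomial here is that the search runs at constant accuracy, that Lemma 5.2 adds only $O(\log(1/\varepsilon))$ dimensions, and that the exchange step prevents dimensions from accumulating across scales.

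That a dense subset has few exceptional directions is the theme of Chang's lemma [Cha02]. Decomposing a measure into well-behaved tilts is related to work of Eldan [Eld18]. The semidefinite programs follow the sum-of-squares approach to robust estimation [KSS18]. Doubling a determinant by exchanging columns is the idea behind the barycentric spanners of Awerbuch and Kleinberg [AK08].

## 7 Conclusion

Under Gaussian inputs, the slack in an efficient proxy PL inequality can be brought down to $(1+\alpha)\mathsf{OPT}$ against networks of any fixed size. For a single neuron, a constant multiple of $\mathsf{OPT}$ is attainable from concentration of quadratic forms and bounded bit complexity alone. It remains open whether plain gradient descent on the weights attains these guarantees, whether the learners can be made proper, and whether an approximation scheme exists on the hypercube.
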